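# Top-Two Thompson Sampling for Contextual Top-$m_c$ Selection: Optimality at Every Error Level, Uniformly in the Number of Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation budget $T$ is to be divided among the designs of $n$ contexts in order to find the top-$m_c$ designs of each. The sampling distributions belong to a smooth parametric family with nuisance parameters. Shi, Peng, and Zhang proved that, for $m_c=1$ and a fixed instance, a tuned top-two Thompson sampling policy maximizes the exponential decay rate of the posterior error probability $R_T$. We prove a stronger form of optimality, for all $m_c$, for a version of their policy that needs no tuning. For each $\delta>0$ there is an $L$ such that, whenever $T\ge Ln^2$, the policy run for $(1+\delta)T$ steps has $\mathbb E\varphi(R)$ at most $1+\delta$ times that of any policy run for $T$ steps. This holds simultaneously for all nonnegative, nondecreasing, concave $\varphi$. It covers the probability of incorrect selection itself, exponentially small error levels, and all levels in between. No policy can select correctly with probability tending to one unless $T/n^2\to\infty$. We also find the optimal risk in closed form at subexponential levels, and show that with many contexts the best attainable $\log(1/R_T)$ follows a scaled chi-squared law.

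## 1. Introduction.

Ranking and selection (R&S) uses simulation to compare finitely many designs. In its contextual form the designs are grouped by context, such as a patient profile or a production standard, and the best $m_c$ designs of each context $c$ are sought. All $n$ contexts draw on one budget of $T$ samples. The aim is to maximize the probability of correct selection (PCS) in all contexts at once.

Shi, Peng, and Zhang [13] adapted top-two Thompson sampling (TTTS) to this problem. They measure a policy by the exponential rate at which the posterior error probability $R_T$ decays at a fixed instance. Their main theorem states that, for $m_c=1$, their policy TTTS-C attains the best rate once its coin is tuned. For $m_c>1$ they obtain a necessary condition for optimality.

The rate is a proxy for PCS, and it misses two things. It vanishes at ties, whereas near ties cause almost all errors under a continuous prior. A policy can therefore have the best rate at every instance and a very poor PCS (Remark 1). Moreover, with many contexts some near tie is almost always present, and a fixed-instance limit does not say how large the budget must be.

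We keep the top-two step of TTTS-C and replace the tuned coin by an explicit one. Our main result, Theorem 3, is that the resulting policy satisfies
$$
\mathbb E\,\varphi\big(R_{\lceil(1+\delta)T\rceil}\big)\le(1+\delta)\inf_{\psi}\mathbb E^{\psi}\varphi(R_T)\qquad\text{whenever }T\ge L_\delta\, n^2,
$$
for every nondecreasing concave $\varphi\ge0$. The competing policy $\psi$ may depend on $T$ and $\varphi$. Ours depends on neither, and $L_\delta$ depends on neither $n$ nor $\varphi$.

This strengthens [13] in three ways. First, one policy is optimal at all error levels, including for PCS itself. Second, the optimality is uniform in the number of contexts over the whole range of budgets in which PCS can approach one. Third, we identify the optimal risk at subexponential levels (Theorem 2) and the limit law of the error exponent for many contexts (Corollary 2). In exchange, we assume more smoothness of the sampling family than [13] does.

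### 1.1. Related work.

TTTS and the posterior rate criterion are due to Russo [12]. You et al. [15] and Qin and You [11] introduced information-directed selection between the top two candidates and proved it optimal for selecting the best Gaussian design. Our coin is theirs with an added Neyman term. Bandyopadhyay et al. [4] give another optimal top-two rule for best-arm identification. For top-$m$ selection, Goldberger and Rudi [7] give a policy with at least half the optimal rate. These guarantees concern a fixed instance.

A second line of work averages over the prior, for the best design of a single context. Komiyama et al. [10] show that near ties determine the Bayesian simple regret of Bernoulli designs, and find it up to a constant factor. Atsidakou et al. [3] bound the prior-averaged error probability.

The closest work is that of Huang, Hou, and Tan [8]. In the Gaussian model they prove a lower bound with the constant of our Corollary 1. They also allow abstention with probability $\alpha$ and find the optimal error exponent as $T\to\infty$ and then $\alpha\to0$, for one-parameter exponential families, using forced exploration. Like them, we derive lower bounds by restricting the prior to a neighborhood of the ties. Corollary 3 gives their exponent without the iterated limit, and with nuisance parameters, general $m_c$, and a growing number of contexts. Our parameter space is compact, whereas their Gaussian prior is not truncated.

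We borrow three further ideas. Least favorable submodels in which both designs are equally informative appear in Adusumilli [1] and Armstrong [2]. The relative entropy potential in Appendix C is familiar from multiplicative updates such as Cover's [6]. Lemma 4 is a maximal version of posterior bounds of the type in Ibragimov and Has'minskii [9].

Section 2 states the problem and Section 3 the policy. Section 4 contains the main results, Section 5 two extensions, and Section 6 concluding remarks. The longer proofs are in the appendices.

## 2. Problem definition.

There are $n$ contexts. Context $c$ has a finite set $\mathcal D_c$ of designs and an integer $1\le m_c<|\mathcal D_c|$, and the sets $\mathcal D_c$ are disjoint. Design $d$ has a parameter $\theta_d\in\Theta\subset\mathbb R^k$. Its first coordinate $\mu_d=\mu(\theta_d)$ measures performance, and the other coordinates are nuisance parameters. Given the instance $\boldsymbol\theta=(\theta_d)$, the samples $Y_{d,1},Y_{d,2},\dots$ have density $p(\cdot\mid\theta_d)$, and all samples are independent. We call the array $(Y_{d,l})$ the *table*.

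At each step, a sequential sampling policy chooses a design, using past observations and independent randomization, and reads the next sample of that design. Let $N_d(t)$ be the number of samples of $d$ after $t$ steps. The correct selection is $\mathcal P(\boldsymbol\theta)=\bigcup_c\mathcal P_c(\boldsymbol\theta)$, where $\mathcal P_c$ consists of the $m_c$ designs of $\mathcal D_c$ with the largest $\mu_d$. A *pair* is a set $e=\{i,j\}$ of two designs of the same context, and its gap is $\Delta_e=|\mu_i-\mu_j|$.

### 2.1. Assumptions.

**Assumption 1.**

1. $\Theta$ is a product of $k$ nondegenerate compact intervals, and distinct parameters give distinct distributions.
2. The densities are positive on a common sample space, and $\ell(\theta;y)=\log p(y\mid\theta)$ is $C^3$ in $\theta$ on a neighborhood of $\Theta$. Its partial derivatives of orders one to three are bounded on $\Theta$ by a function $B(y)$ with $\sup_{\theta\in\Theta}\mathbb E_\theta B(Y)^3<\infty$.
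3. $\mathbb E_\theta\nabla\ell=0$, and $I(\theta)=\mathbb E_\theta\nabla\ell\,\nabla\ell^{\top}=-\mathbb E_\theta\nabla^2\ell$ is positive definite and $C^1$ in $\theta$.

These are classical likelihood conditions. They hold for both examples of [13], Gaussian samples with unknown variance and censored Weibull lifetimes, on any compact box inside the natural parameter space. We write $D(\theta\|\vartheta)$ for the Kullback–Leibler divergence and $\sigma^2(\theta)=[I(\theta)^{-1}]_{11}$.

**Assumption 2.** Under the prior, the $\theta_d$ are independent, with continuous positive densities $\pi_d$ on $\Theta$. The *type* $(|\mathcal D_c|,m_c,(\pi_d)_{d\in\mathcal D_c})$ of every context belongs to a fixed finite list.

The list restricts nothing when the contexts are fixed. Its role is to let $n$ grow. Both assumptions are in force throughout. Unless stated otherwise, $C$ and $\zeta$ denote large and small positive constants that depend only on the sampling family and the list. Let $K$ be the largest context size in the list.

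### 2.2. Bayesian framework.

We write $\mathbb E_{\boldsymbol\theta}$ for expectation at a fixed instance and $\mathbb E$ for its average over the prior. With $\Pi_t$ the posterior after $t$ steps, the error probability of the Bayes selection is
$$
R_t=1-\max_P\Pi_t(\mathcal P=P)\in(0,1).
$$
Let $R_{t,c}\le R_t$ be the same quantity for context $c$ alone. For an *error level* $\varepsilon\in(0,1]$ and a policy $\psi$, put
$$
V_t^\varepsilon=\min\{R_t/\varepsilon,1\},\qquad \mathcal V^\psi_T(\varepsilon)=\mathbb E^\psi V_T^\varepsilon,\qquad \mathcal V_T^*(\varepsilon)=\inf_\psi\mathcal V_T^\psi(\varepsilon).
$$
Thus $\mathcal V_T^\psi(1)=1-\mathrm{PCS}$. In general, $\varepsilon\mathcal V_T^\psi(\varepsilon)$ is the Bayes risk when a wrong selection costs $1$ and abstaining costs $\varepsilon$ [5].

Under $\mathbb E$, $R_t$ is a minimum of martingales. Hence $V_t^\varepsilon$ is a supermartingale under every policy, and extra samples never increase the risk. Every nondecreasing concave $\varphi:[0,1]\to[0,\infty)$ has the representation
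$$
\varphi(r)=\varphi(0+)+\int_{(0,1]}\min\{r/\varepsilon,1\}\,\nu(d\varepsilon),\qquad 0<r<1,\tag{1}
$$
for a nonnegative measure $\nu$. It therefore suffices to compare policies uniformly in $\varepsilon$.

## 3. Top-two Thompson sampling.

Let $\hat\theta_d$ be a maximum likelihood estimate, taken to be a fixed point of $\Theta$ if $N_d=0$. Put $\hat\mu_d=\mu(\hat\theta_d)$ and $\hat\sigma_d=\sigma(\hat\theta_d)$. All optimizers are chosen measurably.

**Algorithm 1 (TTTS-CD: TTTS-C with a directed coin).** At step $t+1$:

1. Draw $\boldsymbol\theta'$ from $\Pi_t$. Draw $\boldsymbol\theta''$ from $\Pi_t$ repeatedly until $\mathcal P(\boldsymbol\theta'')\ne\mathcal P(\boldsymbol\theta')$.
2. Choose $c$ uniformly among the contexts where the two selections differ. Choose $i$ uniformly from $\mathcal P_c(\boldsymbol\theta')\setminus\mathcal P_c(\boldsymbol\theta'')$ and $j$ uniformly from $\mathcal P_c(\boldsymbol\theta'')\setminus\mathcal P_c(\boldsymbol\theta')$. We say that $\{i,j\}$ is *nominated*.
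3. Let $(\vartheta_i,\vartheta_j)\in\Theta^2$ minimize $N_iD(\hat\theta_i\|\vartheta_i)+N_jD(\hat\theta_j\|\vartheta_j)$ subject to $(\mu(\vartheta_i)-\mu(\vartheta_j))(\hat\mu_i-\hat\mu_j)\le0$. With $\hat D_d=D(\hat\theta_d\|\vartheta_d)$, sample $d\in\{i,j\}$ with probability
$$
\gamma_d=\frac{N_d\hat D_d+\hat\sigma_d}{N_i\hat D_i+N_j\hat D_j+\hat\sigma_i+\hat\sigma_j}.\tag{2}
$$

Steps 1 and 2 are those of [13]. The policy has no hyperparameter and no forced exploration. From now on, a risk without a superscript refers to TTTS-CD.

Let $\lambda_t(e)$ be the conditional probability that $e$ is nominated at step $t+1$, and let
$$
\rho_t(e)=\min\{\Pi_t(\mu_i>\mu_j),\,\Pi_t(\mu_j>\mu_i)\}.
$$

**Lemma 1.** For every pair $e$, design $d$, and context $c$:

- (a) $\lambda_t(e)\le2\rho_t(e)/R_t$;
- (b) $\lambda_t(e)\le\Pi_t(|e\cap\mathcal P|=1)$;
- (c) $\sum_{e\ni d}\lambda_t(e)\ge q(1-q)/(nK)$, where $q=\Pi_t(d\in\mathcal P)$;
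- (d) $R_t\le R_{t,c}+2\sum_{e\not\subset\mathcal D_c}\lambda_t(e)$.

The coin does not neglect the less sampled design, and near a tie it pushes the counts toward the Neyman ratio.

**Lemma 2.**

- (a) There is a constant $\gamma_0>0$ such that, when $\{i,j\}$ is nominated, the sampled design has count at most $\min(N_i,N_j)/\gamma_0$ with probability at least $\gamma_0$.
- (b) Let $\theta_i^0,\theta_j^0$ be interior points with the same first coordinate, let $v=\sigma(\theta_i^0)/(\sigma(\theta_i^0)+\sigma(\theta_j^0))$, and let $\eta>0$. There is a neighborhood of $(\theta_i^0,\theta_j^0)$ such that $\gamma_i\ge v-\eta$ whenever $(\hat\theta_i,\hat\theta_j)$ lies in it and $1\le N_i\le v(N_i+N_j)$.

The next lemma bounds the effort spent on a pair in terms of its own gap, however many contexts there are. Define
$$
a_T(\varepsilon)=\sqrt{\frac{1+\log(1/\varepsilon)}{T}},\qquad f(h)=\min\{1,|h|^{-3/2}\}.
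$$

**Lemma 3.** For all $n,T,\varepsilon,\boldsymbol\theta$ and $e$, with $a=a_T(\varepsilon)$,
$$
\frac1T\sum_{t<T}\mathbb E_{\boldsymbol\theta}\big[\lambda_t(e)\mathbf 1\{R_t\ge\varepsilon\}\big]\le Cf(\Delta_e/a).\tag{3}
$$
Consequently,
$$
\frac1T\sum_{t<T}\mathbb E_{\boldsymbol\theta}V_t^\varepsilon\le C\sum_ef(\Delta_e/a),\qquad \mathcal V_T(\varepsilon)\le Cna.\tag{4}
$$

## 4. Asymptotics.

### 4.1. Posterior large deviations rates.

Fix the contexts and an interior instance $\boldsymbol\theta$ without ties. For $i\in\mathcal P_c$, $j\in\mathcal D_c\setminus\mathcal P_c$ and $w\ge0$, let
$$
G_{ij}(w)=\min_{\mu(\vartheta_i)\le\mu(\vartheta_j)}\ w_iD(\theta_i\|\vartheta_i)+w_jD(\theta_j\|\vartheta_j).
$$
Let $G$ be the minimum of the $G_{ij}$ over all such pairs, and let $\Gamma^*$ be the maximum of $G$ over probability vectors. This is the optimal rate of [13].

**Theorem 1.** Almost surely, under every policy,
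$$
\log(1/R_t)=G(N(t))+o(t)\le t\,\Gamma^*+o(t),\tag{5}
$$
where the bound on the $o(t)$ term depends only on the instance and the table. Under TTTS-CD, $t^{-1}\log(1/R_t)\to\Gamma^*$ almost surely.

Statement (5) is essentially in [13]. The second statement shows that our policy keeps the optimality property of [13], for all $m_c$. We need it only for exponentially small error levels, and we do not regard it as the contribution of this paper.

**Remark 1.** Rate-optimality alone says little about PCS. Spend an independent random number $S_0$ of steps on one design, and then start TTTS-CD afresh. By (5), the rate is still $\Gamma^*$ at every such instance. Yet $1-\mathrm{PCS}\ge\zeta\,\mathbb P(S_0>T)$, which can decay arbitrarily slowly.

### 4.2. Characterizing the optimal risk.

A *tie point* of $e=\{i,j\}\subset\mathcal D_c$ is an interior point of $\Theta^{\mathcal D_c}$ at which $\mu_i=\mu_j$ and no other two performances coincide. It is *decisive* if exactly $m_c-1$ designs are better than $i$ and $j$. Let $\mathcal T_e$ be the set of decisive tie points, with Lebesgue measure on all coordinates except $\mu_i$. Define
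$$
\kappa_c=\sum_{\{i,j\}\subset\mathcal D_c}\int_{\mathcal T_{\{i,j\}}}\big(\sigma(\theta_i)+\sigma(\theta_j)\big)\prod_{d\in\mathcal D_c}\pi_d(\theta_d),\qquad\kappa=\sum_c\kappa_c,
$$
$$
J(\varepsilon)=\int_{\mathbb R}\min\{\Phi(-|z|)/\varepsilon,1\}\,dz,
$$
where $\Phi$ is the standard normal distribution function. Then $\kappa\asymp n$, $J(1)=\sqrt{2/\pi}$, and $J(\varepsilon)\sim2\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$.

**Theorem 2.** Along any sequence of problems, budgets, and error levels with $T/n^2\to\infty$ and $\log(1/\varepsilon)=o(T)$,
$$
\mathcal V_T(\varepsilon)\ \sim\ \mathcal V^*_T(\varepsilon)\ \sim\ \operatorname{erf}\left(\frac{\sqrt\pi\,\kappa\,J(\varepsilon)}{2\sqrt T}\right).\tag{6}
$$

When the argument is small, the right side is asymptotic to $\kappa J(\varepsilon)/\sqrt T$. Each context then contributes as if it had the entire budget to itself. The error function describes the competition for samples when several contexts have near ties.

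### 4.3. Asymptotic optimality of TTTS-CD.

**Theorem 3 (Optimality at every error level).** For every $\delta>0$ there is an $L_\delta$, depending only on $\delta$, the sampling family, and the list of types, with the following property. For all $n\ge1$, all $T\ge L_\delta n^2$, all policies $\psi$, and all nondecreasing concave $\varphi:[0,1]\to[0,\infty)$,
$$
\mathbb E^{\text{TTTS-CD}}\,\varphi\big(R_{\lceil(1+\delta)T\rceil}\big)\le(1+\delta)\,\mathbb E^\psi\varphi(R_T).
$$

*Proof.* Put $T'=\lceil(1+\delta)T\rceil$. If the claim fails, then by (1) there is a sequence with $T/n^2\to\infty$ and $\mathcal V_{T'}(\varepsilon)>(1+\delta)\mathcal V^*_T(\varepsilon)$. Passing to a subsequence, assume that $T^{-1}\log(1/\varepsilon)\to b\in[0,\infty]$, and that either $n\to\infty$ or the contexts are fixed.

If $b=0$, Theorem 2 gives $\mathcal V_{T'}(\varepsilon)\le\mathcal V_T(\varepsilon)\sim\mathcal V_T^*(\varepsilon)$.

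If $b>0$ and $n\to\infty$, then eventually $\mathcal V_T^*(\varepsilon)\ge\mathcal V^*_T(e^{-T/n})$, which tends to $1$ by Theorem 2.

If $b>0$ and the contexts are fixed, Theorem 1 and Fatou's lemma give
$$
\limsup\mathcal V_{T'}(\varepsilon)\le\mathbb P\big((1+\delta)\Gamma^*\le b\big)\le\mathbb P(\Gamma^*<b)\le\liminf\mathcal V_T^*(\varepsilon).
$$
Here $\mathbb P(\Gamma^*<b)>0$, because $\Gamma^*$ tends to zero near a decisive tie. Each case gives a contradiction. ∎

The scale $n^2$ is the one at which reliable selection first becomes possible.

**Corollary 1.** If $T/n^2\to\infty$, then TTTS-CD and the Bayes-optimal policy both satisfy $1-\mathrm{PCS}\sim\sqrt{2/\pi}\,\kappa/\sqrt T$. If $T/n^2$ stays bounded, PCS stays bounded away from one under every policy.

*Proof.* The first claim is (6) with $\varepsilon=1$. It implies that $\mathcal V^*_{Ln^2}(1)\ge\zeta/\sqrt L$ for all $n$ and all sufficiently large integers $L$. The second claim follows because $\mathcal V_T^*(1)$ is nonincreasing in $T$. ∎

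**Corollary 2.** If $n\to\infty$ and $T/n^2\to\infty$, then under TTTS-CD and the prior,
$$
\frac{4\pi\kappa^2}{T}\log\frac1{R_T}\ \Longrightarrow\ \chi^2_1 .
$$
Under any sequence of policies, the probability that the left side is at most $z>0$ has limit inferior at least $\mathbb P(\chi_1^2\le z)$.

*Proof.* For $\log(1/\varepsilon)=zT/(4\pi\kappa^2)$, the right side of (6) tends to $\operatorname{erf}(\sqrt{z/2})=\mathbb P(\chi_1^2\le z)$. Now use $\mathbf 1\{R_T\ge\varepsilon\}\le V_T^\varepsilon\le\mathbf 1\{R_T\ge\varepsilon^{1+\eta}\}+\varepsilon^\eta$ and let $\eta\downarrow0$. ∎

The proof of Theorem 2 has three steps. First, Lemma 3 shows that only gaps of order $a_T(\varepsilon)$ consume a noticeable part of the budget. Second, TTTS-CD samples each decisive near tie in the Neyman ratio, and no policy resolves it faster. Third, we average over the prior. Either near ties are so rare that they occur one at a time, or they form a Poisson process and the budget needed to resolve them has a stable law of index $1/2$.

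## 5. Extensions.

### 5.1. Selection with an abstention budget.

Let $\mathcal E^*_T(\alpha)$ be the least probability of announcing a wrong selection, among procedures that abstain with probability at most $\alpha$. Put $x_\alpha=T(\operatorname{erf}^{-1}\alpha)^2/(2\pi\kappa^2)$.

**Corollary 3.** Suppose that $\limsup\alpha<1$, $x_\alpha\to\infty$, and $x_\alpha=o(T)$. Then $\mathcal E_T^*(\alpha)=\alpha\, e^{-(1+o(1))x_\alpha}$, and TTTS-CD with a threshold on $R_T$ attains this exponent.

*Proof.* The hypotheses imply $T/n^2\to\infty$. Fix $\eta\in(0,1)$. For $\varepsilon=e^{-(1-\eta)x_\alpha}$, (6) gives $\mathcal V_T(\varepsilon)\le\alpha$ eventually. Abstaining when $R_T\ge\varepsilon$ is then allowed, and its error probability is at most $\varepsilon\alpha$. For $\varepsilon=e^{-(1+\eta)x_\alpha}$, (6) gives $\mathcal V_T^*(\varepsilon)\ge(1+\eta')\alpha$ eventually, for some $\eta'>0$. Every allowed procedure then has error probability at least $\varepsilon(\mathcal V_T^*(\varepsilon)-\alpha)\ge\eta'\varepsilon\alpha$. ∎

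As $\alpha\to0$ we have $x_\alpha\sim\alpha^2T/(8\kappa^2)$, the exponent found in [8].

### 5.2. The fair coin.

Let $\kappa^\circ$ be defined like $\kappa$, with $\sqrt{2(\sigma^2(\theta_i)+\sigma^2(\theta_j))}$ in place of $\sigma(\theta_i)+\sigma(\theta_j)$. Then $\kappa\le\kappa^\circ\le\sqrt2\,\kappa$.

**Corollary 4.** Along the sequences of Theorem 2, the risk of TTTS-C with $\gamma(c)=1/2$ is at most $1+o(1)$ times the right side of (6) with $\kappa^\circ$ in place of $\kappa$.

At these error levels, the default policy of [13] thus needs asymptotically at most twice the optimal budget. It is optimal if $\sigma$ does not depend on the nuisance parameters.

## 6. Conclusion.

A single top-two Thompson sampling policy is asymptotically optimal for every nonnegative, nondecreasing, concave function of the posterior error probability, uniformly in the number of contexts, once $T/n^2$ is large. We have not determined the optimal PCS when $T/n^2$ converges to a positive constant, and we do not claim that the policy is optimal there. The results count simulation samples and do not address the cost of redrawing from the posterior. The expected opportunity cost and unbounded parameter spaces are also not treated.

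## Appendix A. Posterior concentration.

We first record three standard consequences of Assumption 1.

The map $\theta\mapsto\sqrt{p(\cdot\mid\theta)}$ is continuously differentiable into $L^2$, and its derivative has Gram matrix $I(\theta)/4$ (see the proof of [14, Lemma 7.6]). With identifiability and compactness, this gives a constant $\zeta_0>0$ such that
$$
\zeta_0|\theta-\vartheta|^2\le1-\int\sqrt{p(\cdot\mid\theta)\,p(\cdot\mid\vartheta)}\le C|\theta-\vartheta|^2.\tag{7}
$$

The divergence $D$ is continuous on $\Theta^2$. By Taylor's formula and (7), uniformly in $\theta$,
$$
D(\theta\|\theta+z)=\tfrac12z^\top I(\theta)z+O(|z|^3),\qquad\zeta|z|^2\le D(\theta\|\theta+z)\le C|z|^2.\tag{8}
$$

Let $\ell_N$ be the log-likelihood of $N$ samples drawn under $\theta^T$, where $\theta^T\to\theta^0$. If $N_T\to\infty$, then in probability, uniformly in $N\ge N_T$ and $\vartheta\in\Theta$,
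$$
\frac{\ell_N(\theta^0)-\ell_N(\vartheta)}N\to D(\theta^0\|\vartheta),\qquad\frac{\nabla^2\ell_N(\vartheta)}N\to\mathbb E_{\theta^0}\nabla^2\ell(\vartheta;Y),\qquad\hat\theta\to\theta^0.\tag{9}
$$
Indeed, the summands are bounded by $CB(Y)$ and are Lipschitz in $\vartheta$ with constant $CB(Y)$. The first two limits follow from the Hájek–Rényi inequality, applied to $B$ and on a finite net. The third follows from the first and (8). If $\theta^T\equiv\theta^0$, the limits hold almost surely as $N\to\infty$.

**Lemma 4.** Let $\Pi^{(l)}$ be the posterior of one design after $l$ samples. For all $\theta\in\Theta$, $N\ge0$, and $r>0$,
$$
\mathbb P_\theta\Big(\sup_{l\ge N}\Pi^{(l)}\{\vartheta:|\vartheta-\theta|\ge r\}>e^{-\zeta Nr^2}\Big)\le Ce^{-\zeta Nr^2}.
$$

*Proof.* We may assume $Nr^2\ge1$. Let $L_l(\vartheta)=e^{\ell_l(\vartheta)-\ell_l(\theta)}$ and $U_l(\theta)=N^{k/2}\int L_l\,\pi_d$.

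*The denominator.* For $0<u\le1$, the ball of radius $u/\sqrt N$ about $\theta$ has prior mass at least $\zeta u^kN^{-k/2}$. The prior average of $L_l$ over this ball is a $\mathbb P_\theta$-martingale. By (7), its $L^1$ distance from $1$ at $l=2N$ is at most $Cu$. By Doob's inequality it stays above $1/2$ for $l\le2N$, except with probability $Cu$. Hence, for all $z>0$ and $\theta\in\Theta$,
$$
\mathbb P_\theta\Big(\min_{l\le2N}U_l(\theta)<z\Big)\le Cz^{1/k}.\tag{10}
$$
In particular, $\mathbb E_\theta U_N(\theta)^{-2\alpha}\le C$ for $\alpha=1/(4k)$.

*The numerator.* Put $\zeta_1=\alpha\zeta_0$ and
$$
X=N^{k/2}\int e^{\zeta_1N|\vartheta-\theta|^2}L_N(\vartheta)\pi_d(\vartheta)\,d\vartheta .
$$
For every $\vartheta$ we have $X\ge U_N(\theta)=U_N(\vartheta)L_N(\vartheta)$. The Cauchy–Schwarz and Jensen inequalities and (7) give
$$
\mathbb E_\vartheta X^{-\alpha}\le C\big(\mathbb E_\vartheta L_N(\vartheta)^{-1/2}\big)^{2\alpha}\le Ce^{-2\zeta_1N|\vartheta-\theta|^2}.
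$$
By a change of measure,
$$
\mathbb E_\theta X^{1-\alpha}=N^{k/2}\int e^{\zeta_1N|\vartheta-\theta|^2}\,\mathbb E_\vartheta [X^{-\alpha}]\,\pi_d(\vartheta)\,d\vartheta\le C.
$$
Now $A_l=N^{k/2}\int_{|\vartheta-\theta|\ge r}L_l\,\pi_d$ is a nonnegative martingale with $A_N\le e^{-\zeta_1Nr^2}X$. The maximal inequality for the supermartingale $A_l^{1-\alpha}$ shows that $\sup_{l\ge N}A_l\le e^{-\zeta_1Nr^2/2}$, except with probability $Ce^{-\zeta Nr^2}$.

The posterior probability in the lemma equals $A_l/U_l(\theta)$. Taking $z=e^{-\zeta_1Nr^2/4}$ in (10) proves the bound for $N\le l\le2N$. Apply it to $N,2N,4N,\dots$ and sum. ∎

## Appendix B. Sampling ratios and consistency.

**Proof of Lemma 1.** The two accepted selections equal $(P',P'')$, where $P'\ne P''$, with probability
$$
\frac{\Pi_t(\mathcal P=P')\,\Pi_t(\mathcal P=P'')}{1-\Pi_t(\mathcal P=P')}\le\frac{\Pi_t(\mathcal P=P')\,\Pi_t(\mathcal P=P'')}{R_t}.
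$$
If $\{i,j\}$ is nominated, one selection forces $\mu_i>\mu_j$ and the other forces the reverse. Summing gives (a). The first selection contains exactly one member of the nominated pair, which gives (b).

For (c) and (d), consider only the first two draws. With probability $q(1-q)$, design $d$ belongs to the first selection and not the second. It is then in the nominated pair with probability at least $1/(nK)$.

Let $R'$ be the error probability for all contexts other than $c$, so that $R_t\le R_{t,c}+R'$. The first two draws differ outside $c$ with probability at least $R'$. A context other than $c$ is then chosen with probability at least $1/2$. ∎

**Proof of Lemma 2.** Put $\hat G=N_i\hat D_i+N_j\hat D_j$, $\hat\Delta=|\hat\mu_i-\hat\mu_j|$, and $u_d=|\mu(\vartheta_d)-\hat\mu_d|$. Feasibility gives $u_i+u_j\ge\hat\Delta$. It is also feasible to move only the first coordinate of the less sampled design. Hence (8) gives
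$$
\hat G\le C\min(N_i,N_j)\hat\Delta^2\le C_1\min(N_i,N_j)(\hat D_i+\hat D_j).\tag{11}
$$

(a) Suppose $N_i\le N_j$. If $N_j\le2C_1N_i$, either design will do. Otherwise (11) gives $N_j\hat D_j\le2C_1N_i\hat D_i$. Since $\sigma$ is bounded above and away from zero, $\gamma_i$ is bounded below.

(b) Write $\sigma_d=\sigma(\theta_d^0)$. Below, $o(1)$ refers to shrinking the neighborhood and is uniform in the counts. If $\hat\Delta=0$, then $\gamma_i=v+o(1)$. Otherwise put
$$
\omega=\frac{\sigma_i^2}{N_i}+\frac{\sigma_j^2}{N_j},\qquad b_d=\frac{\sigma_d^2}{N_d\,\omega},\qquad\hat b_d=\frac{N_d\hat D_d}{\hat G}.
$$
The minimum of $z^\top I(\theta^0_d)z$ subject to $z_1=u$ is $u^2/\sigma_d^2$. Moving the two performances toward each other by $b_i\hat\Delta$ and $b_j\hat\Delta$, in the minimizing directions, shows that $\hat G\le(1+o(1))\hat\Delta^2/(2\omega)$.

By (11), $\vartheta_d$ is close to $\hat\theta_d$, so $\hat D_d\ge(1-o(1))u_d^2/(2\sigma_d^2)$. Therefore
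$$
\sum_{d\in\{i,j\}}\sqrt{b_d\hat b_d}=\frac{\sigma_i\sqrt{\hat D_i}+\sigma_j\sqrt{\hat D_j}}{\sqrt{\omega\hat G}}\ge1-o(1).
$$
Both $b$ and $\hat b$ are probability vectors, so $\hat b_i=b_i+o(1)$. The condition $N_i\le v(N_i+N_j)$ gives $b_i\ge v$. Finally, $\gamma_i$ is a convex combination of $\hat b_i$ and $\hat\sigma_i/(\hat\sigma_i+\hat\sigma_j)=v+o(1)$. ∎

**Proof of Lemma 3.** We may assume $h=\Delta_e/a\ge1$. Put $\varepsilon'=\varepsilon h^{-3/2}$. By Lemma 1(a), the steps with $\rho_t(e)<\varepsilon'$ contribute at most $2h^{-3/2}$ to (3).

Let $S$ be the least integer such that, after any $l\ge S$ samples, each member of $e$ gives posterior probability less than $\varepsilon'/2$ to a deviation of at least $\Delta_e/2$ from its true parameter. This is a function of the table. Summing the tail bound of Lemma 4 gives
$$
\mathbb E_{\boldsymbol\theta}(S+1)\le C\big(1+\log(1/\varepsilon')\big)/\Delta_e^2\le CT(1+\log h)/h^2 .
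$$

If $\rho_t(e)\ge\varepsilon'$, then $\min(N_i,N_j)<S$. Condition on the table. By Lemma 2(a), each nomination of $e$ at such a step has probability at least $\gamma_0$ of sampling a member of $e$ whose count is at most $S/\gamma_0$. That can happen at most $2(S/\gamma_0+1)$ times. The expected number of these nominations is thus at most $C\,\mathbb E_{\boldsymbol\theta}(S+1)$, which proves (3).

For $0<u\le1$,
$$
f\big(\Delta/a_T(u\varepsilon)\big)\le\Big(1+\frac{\log(1/u)}{1+\log(1/\varepsilon)}\Big)^{3/4}f(\Delta/a).\tag{12}
$$
Sum (3) over $e$ at level $u\varepsilon$, and use $V_t^\varepsilon=\int_0^1\mathbf 1\{R_t\ge u\varepsilon\}\,du$. This gives the first bound in (4). Gaps have bounded prior densities, so $\mathbb Ef(\Delta_e/a)\le Ca$. The second bound follows because $\mathcal V_t(\varepsilon)$ is nonincreasing in $t$. ∎

**Lemma 5.** Consider a sequence of problems containing a context $c$ of fixed type whose parameters converge to an interior point $\theta^0$, possibly with ties. If $t/n\to\infty$, then $\min_{d\in\mathcal D_c}N_d(t)\to\infty$ in probability, whatever the parameters of the other contexts. In particular, at a fixed interior instance all counts tend to infinity almost surely.

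*Proof.* Fix $N$ and $\eta>0$. Choose an open interval that contains every $\mu_d^0$ and whose closure is interior to the range of $\mu$. By Lemma 4 there is an $N'\ge N$ such that, eventually and with probability at least $1-\eta$, every posterior in context $c$ based on at least $N'$ samples gives this interval mass at least $1/2$. A posterior based on at most $N'$ samples has density at least $\zeta\exp(-C\sum_{l\le N'}B(Y_{d,l}))$.

Consider the events that all other designs lie in the interval while $d$ lies above it, or below it. They show that there is a $\zeta'=\zeta'(N,\eta,\theta^0)>0$ for which the table has the following property with probability at least $1-2\eta$: whenever $N_d\le N$, and whatever the other counts, $q=\Pi_t(d\in\mathcal P)$ satisfies $q(1-q)\ge\zeta'$.

Condition on such a table. While $N_d\le N$, Lemmas 1(c) and 2(a) show that each step samples a design of $\mathcal D_c$ with count at most $N/\gamma_0$ with probability at least $\gamma_0\zeta'/(nK)$. This can happen at most $K(N/\gamma_0+1)$ times. The expected time until $N_d>N$ is therefore $O(n)$, and Markov's inequality applies. The almost sure statement follows because counts are monotone. ∎

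## Appendix C. Rate-optimality.

**Proof of Theorem 1.**

**Step 1: The posterior rate.** By (9), almost surely the log-likelihood ratio of $\boldsymbol\theta$ against $\boldsymbol\vartheta$ is $\sum_dN_dD(\theta_d\|\vartheta_d)+o(t)$, uniformly in $\boldsymbol\vartheta$ and in all counts with sum $t$. The functions $\sum_dw_dD(\theta_d\|\cdot)$, for probability vectors $w$, are equicontinuous. Let $O$ be a nonempty relatively open set, and cover it by finitely many small balls centered in $O$. Each ball meets $O$ in a set of positive prior mass. Hence, uniformly in the counts,
$$
-\log\Pi_t(O)=\inf_{\boldsymbol\vartheta\in O}\sum_dN_dD(\theta_d\|\vartheta_d)+o(t).
$$

Call $\{i,j\}$ *separating* if $i\in\mathcal P_c(\boldsymbol\theta)$ and $j\in\mathcal D_c\setminus\mathcal P_c(\boldsymbol\theta)$. For such a pair, $\Pi_t(\mu_j>\mu_i)=e^{-G_{ij}(N)+o(t)}$. The posterior probability $z$ of the true selection thus satisfies $1-z=e^{-G(N)+o(t)}$ and $z=e^{o(t)}$. Since $\min(z,1-z)\le R_t\le1-z$, (5) follows.

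**Step 2: A drift inequality.** Now use TTTS-CD. By Lemma 5, the estimates and posteriors are consistent. By Lemma 1(a,b) and Step 1, with conditional probability $1-o(1)$ the nominated pair is separating and satisfies $G_{ij}(N)\le G(N)+o(t)$.

Let $W^*$ be the set of probability vectors maximizing $G$. It is compact. Its elements are strictly positive, because $\Gamma^*>0$ and $G$ vanishes when a coordinate is zero.

For a separating pair, the constraint in step 3 of Algorithm 1 is eventually the one defining $G_{ij}$, and $D(\hat\theta_d\|\cdot)\to D(\theta_d\|\cdot)$ uniformly. So, uniformly in $w\in W^*$,
$$
w_i\hat D_i+w_j\hat D_j\ge\Gamma^*-o(1),\qquad N_i\hat D_i+N_j\hat D_j\le G_{ij}(N)+o(t).
$$
Let $\psi_t(d)$ be the conditional probability of sampling $d$ next, and let $\bar N_t=N(t)/t$. By (2), there are random $\eta_t\to0$ such that, for large $t$ and all $w\in W^*$,
$$
\sum_d\frac{w_d\psi_t(d)}{N_d(t)}\ge\frac1t\cdot\frac{\Gamma^*-\eta_t}{G(\bar N_t)+\eta_t}.\tag{13}
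$$

**Step 3: Convergence.** The martingale with increments $(N_d(t+1)-N_d(t)-\psi_t(d))/\max(N_d(t),1)$ has variance at most $1+\sum_{l\ge1}l^{-2}$, so it converges. Hence $\log N_d(t)-\sum_{s<t}\psi_s(d)/\max(N_d(s),1)$ converges almost surely.

Let $\Psi(z)=\min_{w\in W^*}\sum_dw_d\log(w_d/z_d)\ge0$. Using in (13) the minimizer at time $t_1$, we obtain
$$
\Psi(\bar N_{t_2})\le\Psi(\bar N_{t_1})-\sum_{t=t_1}^{t_2-1}\frac1t\Big(\frac{\Gamma^*-\eta_t}{G(\bar N_t)+\eta_t}-1\Big)+o(1)
$$
as $t_1\to\infty$, uniformly in $t_2>t_1$.

Fix $\eta>0$. The set $\{\Psi\ge\eta\}$ is at positive distance from $W^*$, so on it the term in parentheses is eventually at least a positive constant. Since $\sum1/t=\infty$, we have $\Psi(\bar N_t)<\eta$ infinitely often. The one-step changes of $\Psi(\bar N_t)$ tend to zero, and during an excursion above $\eta$ it can rise by only $o(1)$. Thus $\limsup\Psi(\bar N_t)\le\eta$. As $\eta$ is arbitrary, $\bar N_t$ approaches $W^*$, and $G(\bar N_t)\to\Gamma^*$. ∎

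## Appendix D. Near ties.

In this appendix and the next, we write
$$
x=\log(1/\varepsilon),\qquad a=a_T(\varepsilon),\qquad\Lambda=na.
$$
We assume that $T/n^2\to\infty$, that $x=o(T)$, and that $x$ converges in $[0,\infty]$. Thus $a\to0$, and $\Lambda\to0$ if $x$ is bounded. "With high probability" means with probability tending to one.

A *mark* consists of a context type, a pair $e=\{i,j\}$, a tie point $\theta^0$ of $e$, and a real number $h\ne0$. A context carries this mark if its parameter is $\theta^0$ with $\mu_i$ increased by $ha$. For a mark, put
$$
\sigma_d=\sigma(\theta_d^0),\qquad v=\frac{\sigma_i}{\sigma_i+\sigma_j},\qquad s^2=\frac{\sigma_i^2}{v}+\frac{\sigma_j^2}{1-v}=(\sigma_i+\sigma_j)^2.
$$

A *configuration* has $Q$ marked contexts, where $Q$ and the marks do not depend on $T$. The remaining contexts form the *background*. Their parameters may have any distribution, which may depend on $T$. In Sections D.1–D.3, except in Lemma 8, probabilities refer to a configuration. Put
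$$
S=\sum_{\text{decisive marks}}\frac{2s^2}{h^2},\qquad\beta=\mathbb E\sum_{e\text{ in the background}}f(\Delta_e/a).
$$
The results hold for every sequence of choices of the marked contexts, and hence uniformly over these choices.

### D.1. A marked pair.

For a marked pair with counts $N_i,N_j$, let $\rho$ be the corresponding value of $\rho_t(e)$, and let
$$
\omega=\sigma_i^2/N_i+\sigma_j^2/N_j,\qquad Z=(\hat\mu_i-\hat\mu_j)/\sqrt\omega .
$$

**Lemma 6.** Fix $\delta>0$. The following approximations hold uniformly over $N_i,N_j\in[\delta T,2T]$.

- (a) Suppose $x\to x_0<\infty$. Then $\rho=\Phi(-|Z|)+o_P(1)$, and $Z$ changes by $o_P(1)$ when the counts change by $o_P(T)$. For deterministic counts $N_i\sim vuT$ and $N_j\sim(1-v)uT$, $Z$ converges in law to $\mathcal N\big(h\sqrt{u(1+x_0)}/s,\,1\big)$.
- (b) Suppose $x\to\infty$. Then $x^{-1}\log(1/\rho)=h^2/(2T\omega)+o_P(1)$.

*Proof.* Let $\theta_d^T$ be the true parameter. Expanding the likelihood equation and using (9) and Kolmogorov's maximal inequality gives, uniformly,
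$$
\hat\theta_d-\theta^T_d=N_d^{-1}I(\theta_d^0)^{-1}\nabla\ell_{N_d}(\theta_d^T)+o_P(T^{-1/2})=O_P(T^{-1/2}).
$$
The claims about $Z$ in (a) follow from Kolmogorov's inequality and Lyapunov's central limit theorem. In case (b) we get $Z^2/x=h^2/(T\omega)+o_P(1)$.

Fix a small $\eta>0$. By (8) and (9), there is a ball about $\theta_d^0$ with the following properties, with high probability and for all counts in the range. On the ball, $-\nabla^2\ell_{N_d}$ lies between $(1-\eta)^2N_dI(\theta_d^0)$ and $(1+\eta)^2N_dI(\theta_d^0)$, and $\pi_d$ varies by a factor of at most $1+\eta$. The estimate $\hat\theta_d$ lies in the concentric ball of half the radius. Outside the ball, the likelihood is exponentially small in $T$ relative to its maximum.

Let $\tilde\rho$ be the posterior probability of the order opposite to the estimated one. Comparing its numerator and denominator with Gaussian integrals gives
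$$
C_\eta^{-1}\Phi\big(-(1+\eta)|Z|\big)-e^{-\zeta'T}\le\tilde\rho\le C_\eta\Phi\big(-(1-\eta)|Z|\big)+e^{-\zeta'T}.
$$
Here $\zeta'>0$ does not depend on $T$, and $C_\eta\to1$ as $\eta\to0$. Both claims about $\rho=\min(\tilde\rho,1-\tilde\rho)$ follow, using $x=o(T)$ in (b). ∎

Since $T^{3/4}/n\to\infty$, Lemmas 4 and 5 and (9) show that, under TTTS-CD,
$$
\text{in each marked context, the estimates and posteriors converge to }\theta^0\text{ in probability, uniformly in }t\ge T^{3/4}.\tag{14}
$$

**Lemma 7.** Let $N_e(t)$ count the nominations of a marked pair. Under TTTS-CD, uniformly in $t\le T$,
$$
N_i(t)\ge vN_e(t)-o_P(T),\qquad N_j(t)\ge(1-v)N_e(t)-o_P(T).
$$

*Proof.* The increments of $X_t=N_i(t)-vN_e(t)$ are bounded by one, and they are nonnegative when another pair is nominated. If $X_t<0$, then $N_i<v(N_i+N_j)$. Fix $\eta>0$. By (14) and Lemma 2(b), with high probability the conditional mean increment is at least $-\eta$ at every $t\ge T^{3/4}$ with $X_t<0$.

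The martingale part of $X$ is $O_P(\sqrt T)$ uniformly on $[0,T]$. Sum the increments from the later of $T^{3/4}$ and the last time at which $X$ was nonnegative. This gives $\min_{t\le T}X_t\ge-\eta T-o_P(T)$. The argument for $j$ is the same. ∎

### D.2. The upper bound.

Put $y=\Lambda$ if $x$ is bounded, and $y=1/x$ if $x\to\infty$. In both cases $y\to0$. Let $\tau$ be the first $t\ge\lceil yT\rceil$ with $R_t<y\varepsilon$. For $\delta\in(0,1/2)$, let $F$ be the average of $V_t^\varepsilon\mathbf 1\{\tau>t\}$ over the integers $t\in[(1-\delta)T,T)$.

**Proposition 1.** Under TTTS-CD:

- (a) Suppose $x\to x_0<\infty$, $Q=1$, and $\beta=O(\Lambda)$. If the mark is not decisive, then $\mathbb EF\to0$. If it is decisive, then, with $\xi$ standard normal,
$$
\limsup\mathbb EF\le\frac1\delta\int_{1-\delta}^1\mathbb E\min\Big\{e^{x_0}\,\Phi\Big(-\Big|\xi+\frac{h\sqrt{u(1+x_0)}}s\Big|\Big),1\Big\}\,du .
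$$
- (b) Suppose $x\to\infty$ and $S<1-2\delta$. Then $\limsup\mathbb EF\le(C/\delta)\limsup\beta$.

*Proof.* Call $t$ *active* if $\lceil yT\rceil\le t<\min(\tau,T)$. Apply (3) at level $y\varepsilon$, together with (12). In case (a), the expected number of active steps that nominate a background pair is at most $CT\beta(1+\log(1/\Lambda))^{3/4}=o(T)$. In case (b) it is at most $CT\beta$.

An unmarked pair in a marked context has $f(\Delta_e/a)=O(a^{3/2})$, so by the same bound it takes $o_P(T)$ active steps. A marked pair that is not decisive takes $o_P(T)$ steps, by Lemma 1(b) and (14).

(a) If the mark is not decisive, there are only $o_P(T)$ active steps, so $\mathbb P(\tau>(1-\delta)T)\to0$.

Suppose it is decisive, and let $t=\lfloor uT\rfloor$ with $1-\delta<u<1$. On $\{\tau>t\}$ we have $N_e(t)=t-o_P(T)$. Lemma 7 then gives $N_i=vt+o_P(T)$ and $N_j=(1-v)t+o_P(T)$. By (14), $R_{t,c}\le\rho_t(e)+o_P(1)$. Lemma 1(d) now yields
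$$
R_t\le\rho_t(e)+o_P(1)+2\sum_{e'\text{ in the background}}\lambda_t(e').
$$
By the first paragraph, the last term contributes $o(1)$ to $\mathbb EF$. Apply Lemma 6(a), and then the reverse Fatou lemma in $u$.

(b) Fix a decisive mark and $\eta>0$. At any $t\le T$ with $N_e(t)\ge(2s^2/h^2+\eta)T$, Lemmas 7 and 6(b) give, uniformly,
$$
x^{-1}\log(1/\rho_t(e))\ge1+\frac{\eta h^2}{2s^2}-o_P(1).
$$
Since $\log(1/y)=o(x)$, with high probability $\rho_t(e)\le y^2\varepsilon$ at all these times. If such a time is active, Lemma 1(a) gives $\lambda_t(e)\le2y$. So this pair takes at most $(2s^2/h^2+\eta)T+o_P(T)$ active steps.

The marked contexts therefore take at most $ST+o_P(T)$ active steps in total. On $\{\tau>(1-\delta)T\}$, outside an event of vanishing probability, the background must take at least $\delta T/2$. Markov's inequality and $F\le\mathbf 1\{\tau>(1-\delta)T\}$ complete the proof. ∎

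### D.3. The lower bound.

**Proposition 2.** Suppose $x\to\infty$, $\delta\in(0,1/2)$, and $S>1+2Q\delta$. Run any policy for $T$ steps, and then take $\lceil\delta T\rceil$ further samples from every design. With high probability, the resulting error probability $R$ is at least $\varepsilon$.

*Proof.* The decisive marked pairs receive at most $T+2Q\lceil\delta T\rceil$ samples in total. Fix $b$ with $(1+2Q\delta)/S<b<1$. For large $T$, one of these pairs has $N_i+N_j\le bT\cdot2s^2/h^2$. The Cauchy–Schwarz inequality gives $\omega\ge s^2/(N_i+N_j)$. By Lemma 6(b), this pair has $\rho\ge e^{-(b+o_P(1))x}$.

By Lemma 4, with high probability the posterior of its context gives mass at most $e^{-\zeta'T}$, for some $\zeta'>0$, to the complement of a small neighborhood of the tie point. Each of the two selections that meet at the tie thus has posterior probability at least $\rho-e^{-\zeta'T}$. Hence $R\ge\rho-e^{-\zeta'T}$, which exceeds $e^{-x}$ with high probability because $x=o(T)$. ∎

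For bounded $x$ we use the decision problem with abstention. Call a context *$H$-critical* if one of its pairs has gap at most $Ha$.

**Lemma 8.** Consider a single context $c$, and let $\varepsilon\to\varepsilon_0>0$. For every $\eta>0$ there is an $H$ with the following property. For any sequence of policies and terminal decision rules, with loss $1$ for a wrong selection and $\varepsilon$ for abstaining,
$$
\liminf\sqrt T\;\mathbb E\big[\text{loss};\ c\text{ is }H\text{-critical}\big]\ge\kappa_c\,\varepsilon_0J(\varepsilon_0)-\eta .
$$

*Proof.* For $\theta^0\in\mathcal T_{\{i,j\}}$, define a direction $w(\theta^0)$ by
$$
w_i=I(\theta_i^0)^{-1}\mathbf e_1/\sigma_i,\qquad w_j=-I(\theta_j^0)^{-1}\mathbf e_1/\sigma_j,
$$
and $w_d=0$ for the other designs, where $\mathbf e_1$ is the first unit vector.

The map $(\theta^0,z)\mapsto\theta^0+zw(\theta^0)$ is $C^1$, with absolute Jacobian $\sigma_i+\sigma_j$ at $z=0$. Take compact sets $\mathcal K_e\subset\mathcal T_e$. For small $|z|$ the map is injective over each $\mathcal K_e$, and the images for different pairs are disjoint. Let $r_T$ be the risk function of the rule. For fixed $U$ and $H=2U\max\sigma$, the quantity whose limit inferior we seek is at least
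$$
(1-o(1))\sum_e\int_{\mathcal K_e}(\sigma_i+\sigma_j)\prod_d\pi_d(\theta_d^0)\int_{-U}^Ur_T\big(\theta^0+uw/\sqrt T\big)\,du\,d\theta^0.\tag{15}
$$

Fix $\theta^0$. At each step that samples neither $i$ nor $j$, add an independent sample of $i$, which the policy and the rule ignore. There are now exactly $T$ samples from the pair. Under $\theta^0$, each has a score in direction $w$ with conditional mean $0$, conditional variance $w_d^\top I(\theta_d^0)w_d=1$, and bounded third moment. By Taylor's formula and the martingale central limit theorem, the likelihood ratio of $\theta^0+uw/\sqrt T$ against $\theta^0$ satisfies
$$
\log L_T(u)=u\xi_T-u^2/2+o_P(1),\qquad\xi_T\Longrightarrow\mathcal N(0,1).
$$

For large $T$, one selection is correct for all $u\in(0,U]$ and a different one for all $u\in[-U,0)$. The inner integral in (15) is therefore at least
$$
\mathbb E_{\theta^0}\min\Big\{\int_0^UL_T,\ \int_{-U}^0L_T,\ \varepsilon\int_{-U}^UL_T\Big\}.
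$$
Truncate $L_T$ at a constant, use bounded convergence, and then remove the truncation. The limit inferior is at least the same expression with $L(u)=e^{u\xi-u^2/2}$, $\xi$ standard normal, and $\varepsilon_0$.

Since $\int_0^\infty L=\sqrt{2\pi}\,e^{\xi^2/2}\Phi(\xi)$, as $U\to\infty$ this expression increases to
$$
\int_{\mathbb R}\min\{\Phi(z),\Phi(-z),\varepsilon_0\}\,dz=\varepsilon_0J(\varepsilon_0).
$$
Apply Fatou's lemma in (15), with $U$ and the sets $\mathcal K_e$ large enough. ∎

## Appendix E. Averaging over the prior.

**Proof of Theorem 2.** Probabilities again refer to the prior. By passing to subsequences, we may assume that $x$ and $\Lambda$ converge in $[0,\infty]$. Note that $\kappa J(\varepsilon)/\sqrt T\asymp\Lambda$. Since $\mathcal V_T^*\le\mathcal V_T$, we need only an upper bound on $\mathcal V_T$ and a lower bound on $\mathcal V_T^*$.

**Step 1: Reduction to $F$.** On $\{\tau<\infty\}$ we have $V_\tau^\varepsilon=yV_\tau^{y\varepsilon}$. For $\lceil yT\rceil\le t\le T$, optional stopping of both supermartingales gives
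$$
\mathcal V_T(\varepsilon)\le\mathbb EV^\varepsilon_{t\wedge\tau}\le\mathbb E[V_t^\varepsilon;\tau>t]+y\,\mathcal V_{\lceil yT\rceil}(y\varepsilon).
$$
By (4), the last term is at most $C\Lambda\sqrt{y(1+\log(1/y))}=o(\Lambda)$. Averaging over $t$,
$$
\mathcal V_T(\varepsilon)\le\mathbb EF+o(\Lambda).\tag{16}
$$

**Step 2: Upper bound when $\Lambda\to0$.** By (4), $\mathbb E_{\boldsymbol\theta}F\le(C/\delta)\sum_ef(\Delta_e/a)$. Hence
$$
\mathbb EF\le\sum_e\mathbb E\min\big\{\mathbb E_{\boldsymbol\theta}F,\ (C/\delta)f(\Delta_e/a)\big\}.
$$
In the term for $e=\{i,j\}$, move the expectation over the other contexts inside the minimum, which can only increase the term. Then substitute $\mu_i=\mu_j+ha$, which produces a factor $a$. For almost every $(\theta^0,h)$ we obtain a configuration with $Q=1$ and $\beta\le C\Lambda$. The integrand is dominated by a multiple of the integrable function $f(h)$. The reverse Fatou lemma and Proposition 1 therefore apply.

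Ties that are not decisive contribute zero in the limit. For a decisive tie, integrate the limiting bound over $h$. If $x\to x_0<\infty$, the result is at most $sJ(e^{-x_0})/\sqrt{(1-\delta)(1+x_0)}$. If $x\to\infty$, it is at most the length of $\{h:2s^2/h^2\ge1-2\delta\}$, which is $2\sqrt2\,s/\sqrt{1-2\delta}$.

There are finitely many types, so the error is $o(a)$ uniformly over pairs. Summing over the $O(n)$ pairs gives, in both cases,
$$
\mathcal V_T(\varepsilon)\le\frac{\kappa J(\varepsilon)}{\sqrt{(1-2\delta)T}}+o(\Lambda).
$$
Let $\delta\downarrow0$.

**Step 3: Lower bound when $\Lambda\to0$.** Take any sequence of policies. The events "$c$ is the only $H$-critical context" are disjoint. The event that no context other than $c$ is $H$-critical has probability $1-O(H\Lambda)\to1$, and it is independent of the parameters of $c$.

Suppose $x$ is bounded. Condition on the other contexts not being critical, and regard them as part of the randomization of a policy for $c$ alone. The loss of the Bayes rule with abstention is at least its loss in context $c$. Lemma 8, applied to the worst context of each type, gives
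$$
\varepsilon\mathcal V_T^\psi(\varepsilon)\ge\frac{\kappa\,\varepsilon J(\varepsilon)-n\eta-o(n)}{\sqrt T}.
$$
Let $\eta\downarrow0$.

Suppose $x\to\infty$, and take $H=3\max\sigma$. The extra samples in Proposition 2 can only lower the risk. By that proposition, the risk tends to one at every decisive mark with $2s^2/h^2>1+2\delta$. A context has two pairs with gaps at most $Ha$ with probability $O(a^2)$, so overlaps between pairs are negligible. Fatou's lemma gives
$$
\mathcal V_T^\psi(\varepsilon)\ge\frac{2\sqrt2\,\kappa a}{\sqrt{1+2\delta}}-o(\Lambda).
$$
Let $\delta\downarrow0$. Steps 2 and 3 prove (6) when $\Lambda\to0$, because $\operatorname{erf}(z)\sim2z/\sqrt\pi$ as $z\to0$.

**Step 4: $\Lambda$ has a finite positive limit.** Then $x\to\infty$ and $n\to\infty$. Pass to a subsequence along which $a$ times the number of contexts of each type converges. In particular, $\kappa a\to\lambda\in(0,\infty)$.

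Fix $H\ge1$. With high probability no context has two pairs with gaps at most $Ha$, so each $H$-critical context has one mark. For a single context, the subprobability law of its mark, divided by $a$, converges in total variation to $\prod_d\pi_d(\theta_d^0)\,d\theta^0\,dh$ on $\{|h|\le H\}$, for each pair. The contexts are independent and $na^2\to0$. By the Poisson approximation for independent rare events, the set of marks converges in total variation to a Poisson process.

Let $Q_H$ be the number of points of this process and $S_H$ its value of $S$. By the definition of $\kappa$, as $H\to\infty$ the values $u=h/s$ of the decisive marks fill out a Poisson process of intensity $\lambda$ on $\mathbb R$. Thus $S_H\uparrow S_\infty=\sum2/u^2$, and
$$
\mathbb Ee^{-zS_\infty}=\exp\Big(-\lambda\int_{\mathbb R}\big(1-e^{-2z/u^2}\big)\,du\Big)=e^{-2\lambda\sqrt{2\pi z}} .
$$
This is the Laplace transform of $4\pi\lambda^2/\xi^2$ with $\xi$ standard normal. So $S_\infty$ has no atoms, and $\mathbb P(S_\infty>1)=\operatorname{erf}(\sqrt{2\pi}\,\lambda)$. This is the limit of the right side of (6).

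Given the critical contexts and their marks, the others form a background with $\beta\le C\Lambda H^{-1/2}$ for large $T$. By (16) and Proposition 1(b),
$$
\limsup\mathcal V_T(\varepsilon)\le\mathbb P(S_H\ge1-2\delta)+\frac{C\lambda}{\delta\sqrt H}.
$$
Let $H\to\infty$ and then $\delta\downarrow0$. By Proposition 2 and Fatou's lemma,
$$
\liminf\mathcal V_T^*(\varepsilon)\ge\mathbb P(S_H>1+2Q_H\delta).
$$
Let $\delta\downarrow0$ and then $H\to\infty$. Both bounds become $\mathbb P(S_\infty>1)$.

**Step 5: $\Lambda\to\infty$.** The right side of (6) tends to one. Fix $\lambda>0$ and put $x'=\lambda^2T/\kappa^2$. Eventually $x'\le x$, so Step 4 gives
$$
\liminf\mathcal V_T^*(\varepsilon)\ge\lim\mathcal V_T^*(e^{-x'})=\operatorname{erf}(\sqrt{2\pi}\,\lambda).
$$
Let $\lambda\to\infty$. ∎

**Proof of Corollary 4.** The upper bounds above use the coin only through Lemma 2. A fair coin satisfies part (a) with $\gamma_0=1/2$ and part (b) with $v=1/2$. Lemmas 3 and 5–7, Proposition 1, and the upper bounds in Steps 1, 2 and 4 therefore hold with $v=1/2$ and $s^2=2(\sigma_i^2+\sigma_j^2)$. This replaces $\kappa$ by $\kappa^\circ$. When $\Lambda\to\infty$, the claimed bound tends to one and there is nothing to prove. ∎
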